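\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bP}{\mathbf{P}_{N}}
\newcommand{\bQ}{\mathbf{Q}_{N}}
\newcommand{\bX}{\mathbf{X}_{N}}
\newcommand{\cM}{\mathcal{M}_{N}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Degrees of freedom of kernel regressors in function spaces,
with ARH(1) errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degrees of freedom that least squares spends on kernel regressors are
studied, in a linear model with $N$ functional responses and ARH(1) errors.
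They form an operator, the sum of the diagonal entries of the hat matrix
operator. Under nondegenerate innovations, the residual covariance operators
are strongly consistent if and only if this operator is $o(N)$ in every
direction. For $p$ arbitrary causal convolution regressors on an interval,
the same number $\tau_{N}\leq p$ of degrees of freedom is spent at every
Fourier frequency. This number is explicit, and need not be an integer. A
Hardy inequality, with best constant, controls all other directions. The
largest loss, over designs and errors of unit variance, is shown to be
$(1+o(1))\,p\log(N/p)$. Thus, residual correlation analysis requires no
condition on a causal convolution design. In contrast, every two-sided lag
window supports a design, with $p=1$, whose residual covariance converges to
zero. Gaussian kernels with distinct bandwidths leave no residual at all.

\medskip
\noindent\textbf{Keywords} ARH(1) errors $\cdot$ degrees of freedom $\cdot$
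functional convolution model $\cdot$ kernel regressors $\cdot$ residual
correlation analysis

\noindent\textbf{Mathematics Subject Classification} 62J05 $\cdot$ 62M10
$\cdot$ 62R10 $\cdot$ 47A15
\end{abstract}

\section{Introduction}
\label{intro}

In the classical linear model, the errors can be studied without estimating
the regression parameter well. Fitting $p$ regressors removes at most $p$
degrees of freedom, whatever the design is. As a consequence, the residual
variance is strongly consistent under second moments alone (see Gleser, 1966;
Schmidt, 1976). The trace of the hat matrix extends this count to linear
smoothers (Hastie and Tibshirani, 1990). Recently, Chen (2026) has studied
which features of an error covariance matrix are identified by the residuals.

For functional data, tests of error correlation based on residuals are
derived in Gabrys, Horv\'ath and Kokoszka (2010), after projection onto
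principal components. Ruiz-Medina, Miranda and Espejo (2018) introduce a
model in which the response and the parameters belong to a Hilbert space $H$,
the regressors are Hilbert--Schmidt operators, and the errors follow an
autoregressive Hilbertian process of order one, or ARH(1) process (see Bosq,
2000). They estimate the error dynamics from ordinary least squares
residuals. This step is justified through the consistency of the parameter
estimator, under their Assumption $\widetilde{A5}$, which asks that
$(\mathbf{X}^{T}\mathbf{X}/N)^{-1}$ converge in operator norm.
Ovalle-Mu\~noz and Ruiz-Medina (2024) follow the same route for scalar
regressors and long-range dependent errors. For Hilbert--Schmidt regressors,
however, $\mathbf{X}^{T}\mathbf{X}$ is compact, and it has no bounded inverse
when $H$ is infinite-dimensional. Hence, the residual analysis remains to be
justified for kernel regressors.

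The classical argument suggests a question: \emph{how many degrees of freedom
does a kernel regressor use?} Counting dimensions gives no answer, since the
parameter space $H^{p}$ and the sample space $H^{N}$ are isomorphic. The
present paper counts with the operator $L_{N}$ obtained by adding the
diagonal entries of the hat matrix operator. Theorem \ref{thcrit} shows that
$L_{N}$ decides whether the residual covariance operators are consistent.

The main results concern convolution regressors on $L^{2}(0,1)$. When these
are causal, the model is the functional convolution model (see Asencio,
Hooker and Gao, 2014; Comte et al., 2017). It is a time-invariant version of
the historical model of Malfait and Ramsay (2003) (see also Kneip, Liebl and
Otto, 2026). Nonzero causal convolutions are quasinilpotent, so no basis
reduces the problem to scalar regressions. Nevertheless, for every such
design, we prove that
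\[
\ip{L_{N}e^{i\omega\,\cdot}}{e^{i\omega\,\cdot}}=\tau_{N}\leq p
\quad(\omega\in\mathbb{R}),
\qquad
\ip{L_{N}u}{u}\leq\tau_{N}\int_{0}^{1}\frac{|u(t)|^{2}}{1-t}\,dt
\]
(Theorems \ref{thfreq} and \ref{thhardy}). The usual correction of the
residual variance is therefore exact for stationary error curves. For
nonstationary curves, the loss can be $p\log(N/p)$, and asymptotically no
more (Theorem \ref{thworst}). Once the kernels may look both backwards and
forwards, however slightly, one regressor can use $N-o(N)$ degrees of freedom
in every direction (Theorem \ref{thwindow}).

The proof of Theorem \ref{thfreq} relies on classical operator theory. Its
ingredients are the invariant subspace theorem of Lax (1959), and the
calculus of determinants and minors of inner functions (see Sz.-Nagy and
Foias, 1970; Bercovici, 1988). At $\omega=0$, it is closely related to the
trace criterion of Brodskii and Kisilevskii for dissipative Volterra
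operators (see Gohberg and Krein, 1970). Its contribution is the statistical
meaning of these quantities. For finite-order models in system
identification, reproducing kernel formulas and conservation laws for the
variance are given by Ninness and Hjalmarsson (2004), and by Rojas, Welsh and
Ag\"uero (2009). To our knowledge, the other four theorems are new.

The model and the operator $L_{N}$ are introduced in Section \ref{secmodel}.
The consistency criterion is proved in Section \ref{seccrit}. Causal
convolution regressors are studied in Section \ref{seccausal}, and the
counterexamples are given in Section \ref{secfail}. Consequences for the
estimation of the autocorrelation operator are derived in Section
\ref{secpract}. Section \ref{secfinal} discusses the scope of the results.

\section{The model}
\label{secmodel}

Let $H$ be a real separable Hilbert space. The operator norm and the nuclear
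norm are denoted by $\|\cdot\|_{\mathcal{L}(H)}$ and
$\|\cdot\|_{\mathcal{N}(H)}$, and $u\otimes v$ is the operator
$\ip{u}{\cdot}v$. Consider the model of Ruiz-Medina, Miranda and Espejo
(2018),
\begin{equation}
Y_{n}=\sum_{j=1}^{p}X_{n}^{j}(\beta_{j})+\varepsilon_{n},\qquad
\varepsilon_{n}=\rho(\varepsilon_{n-1})+\delta_{n},
\label{model}
\end{equation}
where $\beta_{j}\in H$, and the regressors $X_{n}^{j}$ are nonrandom bounded
operators on $H$. Random regressors, independent of the errors, are covered
by conditioning. The following assumption is in force throughout.

\medskip
\noindent\textbf{Assumption A1.} The innovations $\delta_{n}$,
$n\in\mathbb{Z}$, are independent, identically distributed and centered, with
$E\|\delta_{0}\|^{2}<\infty$ and covariance operator $R_{\delta}$. Moreover,
$\kappa:=\sum_{k\geq0}\|\rho^{k}\|_{\mathcal{L}(H)}<\infty$, and
$\varepsilon_{n}=\sum_{k\geq0}\rho^{k}(\delta_{n-k})$.

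\medskip
Write $R_{h}=E[\varepsilon_{0}\otimes\varepsilon_{h}]=\rho^{h}R_{0}$,
$h\geq0$. Let $\lambda_{1}\geq\lambda_{2}\geq\dots$ be the eigenvalues of
$R_{0}$.

Let $\bX=(X_{n}^{j})_{n\leq N,\,j\leq p}:H^{p}\to H^{N}$ be the design
operator. Denote by $\cM$ the closure of its range, and by $\bP$ the
orthogonal projection onto $\cM$. With $\mathbf{Y}=(Y_{1},\dots,Y_{N})^{T}$
and $\be=(\varepsilon_{1},\dots,\varepsilon_{N})^{T}$, the residual vector is
\[
\widetilde{\be}=(I-\bP)\mathbf{Y}=(I-\bP)\be .
\]
This is the usual residual vector whenever the ordinary least squares
estimator exists. In all cases, it is the limit of the ridge residuals as the
penalty tends to zero. For $h\geq0$, define
\[
\widetilde{R}_{h}^{N}=\frac1N\sum_{n=1}^{N-h}
\widetilde{\varepsilon}_{n}\otimes\widetilde{\varepsilon}_{n+h},\qquad
\widehat{R}_{h}^{N}=\frac1N\sum_{n=1}^{N-h}
\varepsilon_{n}\otimes\varepsilon_{n+h}.
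\]
By the Cauchy--Schwarz inequality, and $\|\widetilde{\be}\|\leq\|\be\|$,
\begin{equation}
\|\widetilde{R}_{h}^{N}-\widehat{R}_{h}^{N}\|_{\mathcal{N}(H)}
\leq\frac{2\|\be\|\,\|\bP\be\|}{N},\qquad
\|\widetilde{R}_{h}^{N}\|_{\mathcal{N}(H)}
\leq\frac{\|\widetilde{\be}\|^{2}}{N}.
\label{basic}
\end{equation}

Let $J_{n}:H\to H^{N}$ be the embedding as the $n$th coordinate, so that
$P_{nm}=J_{n}^{\star}\bP J_{m}$ are the functional entries of $\bP$. The
\emph{degrees of freedom operator} is
\begin{equation}
L_{N}:=\sum_{n=1}^{N}P_{nn},\qquad
\ip{L_{N}u}{u}=\sum_{n=1}^{N}\|\bP J_{n}u\|^{2}
=\sum_{n,m=1}^{N}\|P_{nm}u\|^{2}.
\label{defL}
\end{equation}
It depends only on the design, and $0\leq L_{N}\leq NI$. If
$\zeta_{1},\dots,\zeta_{N}$ are independent centered $H$-valued variables,
whose covariance operators are bounded above by $R$, then
\begin{equation}
E\|\bP\bz\|^{2}
=\sum_{n=1}^{N}\tr\big(P_{nn}E[\zeta_{n}\otimes\zeta_{n}]\big)
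\leq\tr(L_{N}R),
\label{white}
\end{equation}
with equality when all of these operators equal $R$. In particular, for
$\rho=0$,
\begin{equation}
E\|\widetilde{\be}\|^{2}=\tr\big((NI-L_{N})R_{0}\big).
\label{rss}
\end{equation}
For scalar regressors of full rank, $L_{N}=pI$.

The following inequality will be applied (Boucheron, Lugosi and Massart,
2013, Theorem 6.7). Let $Z$ be a function of finitely many independent
variables, and let $Z_{i}$ be its infimum over the $i$th argument. If
$\sum_{i}(Z-Z_{i})^{2}\leq v$ for a constant $v$, then
\begin{equation}
P(Z>EZ+s)\leq\exp(-s^{2}/(2v)),\qquad s>0.
\label{blm}
\end{equation}
The first lemma is a standard consequence.

\begin{lemma}
\label{lemconc}
Let $\zeta_{1},\dots,\zeta_{m}$ be independent and $H$-valued, with
$\|\zeta_{i}\|\leq B$. Let $A:H^{m}\to H^{N}$ be a bounded linear operator.
Then $Z=\|A\bz\|$ satisfies (\ref{blm}) with $v=4B^{2}\|A\|^{2}$.
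\end{lemma}

\begin{proof}
Choose a unit vector $\mathbf{w}$ with $Z=\ip{\bz}{A^{\star}\mathbf{w}}$.
Moving $\zeta_{i}$ within the ball of radius $B$ lowers $Z$ by at most
$2B\|(A^{\star}\mathbf{w})_{i}\|$. The sum of the squares of these numbers is
at most $v$.
\end{proof}

\begin{lemma}
\label{lemas}
For each $N$, let $\bQ$ be a nonrandom orthogonal projection on $H^{N}$.
Assume that $\sum_{n\leq N}\|\bQ J_{n}u\|^{2}=o(N)$, for every $u$ in a set
with dense linear span. Then this holds for every $u\in H$, and
$\|\bQ\be\|^{2}/N\to0$ almost surely (a.s.).
\end{lemma}

\begin{proof}
The maps $u\mapsto(N^{-1}\sum_{n}\|\bQ J_{n}u\|^{2})^{1/2}$ are seminorms
bounded by $\|u\|$, which gives the first assertion.

Let $\zeta_{n}$ be bounded, centered, independent and identically
distributed. Write their covariance operator as $\sum_{i}u_{i}\otimes u_{i}$,
with $\sum_{i}\|u_{i}\|^{2}<\infty$. By dominated convergence,
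\[
E\|\bQ\bz\|^{2}=\sum_{i}\sum_{n\leq N}\|\bQ J_{n}u_{i}\|^{2}=o(N).
\]
Lemma \ref{lemconc} and the Borel--Cantelli lemma then give
$\|\bQ\bz\|=o(\sqrt{N})$ a.s.

Now fix $\eta>0$. Let $\delta_{n}'$ be
$\delta_{n}1_{\{\|\delta_{n}\|\leq B\}}$ minus its mean, and put
$\varepsilon_{n}'=\sum_{k=0}^{m}\rho^{k}(\delta_{n-k}')$. For large $B$ and
$m$, $E\|\varepsilon_{0}-\varepsilon_{0}'\|^{2}\leq\eta^{2}$. The preceding
paragraph applies to each of the $m+1$ terms of $\be'$. By the ergodic
theorem,
\[
\limsup_{N}N^{-1/2}\|\bQ\be\|\leq\lim_{N}N^{-1/2}\|\be-\be'\|\leq\eta
\quad\mbox{a.s.}\qedhere
\]
\end{proof}

\section{Strong consistency of the residual covariance operators}
\label{seccrit}

The next assumption is needed for the necessity part of the criterion.

\medskip
\noindent\textbf{Assumption A2.} The operator $R_{\delta}$ is injective.

\begin{theorem}
\label{thcrit}
Consider the following statements, as $N\to\infty$:
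\begin{itemize}
\item[(i)] $\ip{L_{N}u}{u}=o(N)$, for every $u\in H$.
\item[(ii)] $\|\widetilde{R}_{h}^{N}-R_{h}\|_{\mathcal{N}(H)}\to0$ a.s., for
every $h\geq0$.
\item[(iii)] $\ip{\widetilde{R}_{0}^{N}u}{u}\to\ip{R_{0}u}{u}$ in
probability, for every $u\in H$.
\end{itemize}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Under \textbf{Assumption A2},
the three statements are equivalent. At the other extreme, if
$\ip{L_{N}u}{u}/N\to\|u\|^{2}$ for all $u$ in a dense set, then
$\|\widetilde{R}_{h}^{N}\|_{\mathcal{N}(H)}\to0$ a.s., for every $h\geq0$.
\end{theorem}

\begin{proof}
By the ergodic theorem in the separable Banach space $\mathcal{N}(H)$,
$\widehat{R}_{h}^{N}\to R_{h}$ a.s. Also, $\|\be\|^{2}/N\to\tr R_{0}$ a.s.\
and in mean. Hence, (\ref{basic}) and Lemma \ref{lemas}, with $\bQ=\bP$, show
that (i) implies (ii). With $\bQ=I-\bP$, they give the last assertion.
Clearly, (ii) implies (iii).

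Assume (iii), and let $\{\phi_{i}\}$ be an orthonormal basis of $H$. For
every $m$,
\[
\frac{\|\bP\be\|^{2}}{N}=\tr\widehat{R}_{0}^{N}-\tr\widetilde{R}_{0}^{N}
\leq\tr\widehat{R}_{0}^{N}
-\sum_{i\leq m}\ip{\widetilde{R}_{0}^{N}\phi_{i}}{\phi_{i}}
\longrightarrow\sum_{i>m}\ip{R_{0}\phi_{i}}{\phi_{i}}
\]
in probability. Thus, the left-hand side tends to zero in probability. It is
dominated by the uniformly integrable sequence $\|\be\|^{2}/N$, so
$E\|\bP\be\|^{2}=o(N)$.

For $v\in H$, put $\mathbf{w}_{n}(v)=\sum_{m=n}^{N}J_{m}\rho^{m-n}(v)$, and
$\mathbf{w}_{N+1}=0$. For $a\in H$, the variables $\ip{\delta_{n}}{a}$ are
orthogonal, and $E[\ip{\delta_{n}}{a}\be]=\mathbf{w}_{n}(R_{\delta}a)$.
Bessel's inequality gives
\[
\sum_{n=1}^{N}\|\bP\mathbf{w}_{n}(R_{\delta}a)\|^{2}
\leq\ip{R_{\delta}a}{a}\,E\|\bP\be\|^{2}=o(N).
\]
Under \textbf{Assumption A2}, the range of $R_{\delta}$ is dense. Since
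$\|\mathbf{w}_{n}(v)\|\leq\kappa\|v\|$, we obtain
$\sum_{n}\|\bP\mathbf{w}_{n}(v)\|^{2}=o(N)$, for every $v\in H$. The identity
$J_{n}u=\mathbf{w}_{n}(u)-\mathbf{w}_{n+1}(\rho u)$ now yields (i).
\end{proof}

\begin{remark}
\label{remdiag}
No relation between the projections $\bP$, for different $N$, has been used.
Thus, $p$ and the regressors may depend on $N$. Suppose that all regressors
are diagonal in one orthonormal basis $\{\phi_{k}\}$. Then
$\ip{L_{N}\phi_{k}}{\phi_{k}}$ is the rank of the $N\times p$ matrix of their
$k$th eigenvalues, so (i) holds for fixed $p$. This covers Models 1 and 2 in
the simulation study of Ruiz-Medina, Miranda and Espejo (2018), where
$\bX^{\star}\bX$ is even bounded in $N$.
\end{remark}

\section{Causal convolution regressors}
\label{seccausal}

From now on, $H=L^{2}(0,1)$. Functions are extended by zero to $\mathbb{R}$,
and $*$ denotes convolution on $\mathbb{R}$. Spaces and operators are
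complexified without change of notation, and $e_{\omega}(t)=e^{i\omega t}$,
$0<t<1$. A \emph{convolution design} consists of the Hilbert--Schmidt
operators
\begin{equation}
X_{n}^{j}(\beta)(t)=\int_{0}^{1}x_{n}^{j}(t-s)\beta(s)\,ds,\qquad 0<t<1,
\label{conv}
\end{equation}
with real kernels $x_{n}^{j}\in L^{2}(-1,1)$.

\medskip
\noindent\textbf{Assumption A3.} The design is a convolution design, and it
is causal, i.e., every $x_{n}^{j}$ vanishes on $(-1,0)$.

\medskip
No assumption is made on the size, smoothness or collinearity of the kernels.
In particular, the parameters need not be identifiable.

\subsection{The exact count at each frequency}

For $1\leq k\leq\min(p,N)$, form the $k\times k$ minors $D$ of the matrix
$\mathbf{x}=(x_{n}^{j})_{n\leq N,\,j\leq p}$, with convolution as the
product. Let $d_{k}$ be the least of the numbers $\inf\supp D$, where
$\inf\emptyset=\infty$. Put $d_{0}=0$, and
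\begin{equation}
\tau_{N}:=\max_{0\leq k\leq\min(p,N)}(k-d_{k})\in[0,p].
\label{deftau}
\end{equation}
For example, if $p=1$, and the earliest of the $N$ inputs starts at time
$t_{0}<1$, then $\tau_{N}=1-t_{0}$. If the kernels are continuous on $[0,1]$,
and $\mathbf{x}(0)$ has rank $p$, then some $p\times p$ minor is asymptotic
to a nonzero multiple of $t^{p-1}$ as $t\downarrow0$, and $\tau_{N}=p$.

We recall the theorem of Lax (1959) (see also Sz.-Nagy and Foias, 1970,
Chapter V). The Laplace transform identifies
$L^{2}(\mathbb{R}_{+};\mathbb{C}^{N})$ with the Hardy space
$\mathbb{H}^{2}_{N}$ of the right half-plane. A nonzero closed subspace,
invariant under right translations, corresponds to
$\Theta\mathbb{H}^{2}_{r}$, for some $r\leq N$. Here, $\Theta$ is an
$N\times r$ inner function, that is, a contractive analytic matrix function
with isometric boundary values. If the subspace contains
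$\Theta_{1}\mathbb{H}^{2}_{N}$, for a square inner function $\Theta_{1}$,
then $r=N$, and $\Theta_{1}=\Theta\Psi$ with $\Psi$ inner.

\begin{theorem}
\label{thfreq}
Under \textbf{Assumption A3}, for every $N\geq1$ and every
$\omega\in\mathbb{R}$,
\[
\ip{L_{N}e_{\omega}}{e_{\omega}}=\tau_{N}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: an invariant subspace.} Let $\mu_{1}$ be the unit mass at the
point $1$, and let $F=[\,\mathbf{x}\ \ \mu_{1}I_{N\times N}\,]$, an
$N\times(p+N)$ matrix of finite measures. By causality,
\begin{equation}
\mathcal{E}:=\cM\oplus L^{2}((1,\infty);\mathbb{C}^{N})
=\overline{\{F*g:\ g\in L^{2}(\mathbb{R}_{+};\mathbb{C}^{p+N})\}}.
\label{defE}
\end{equation}
This space is invariant under right translations, and its Laplace transform
contains $e^{-z}\mathbb{H}^{2}_{N}$. Hence, that transform equals
$\Theta\mathbb{H}^{2}_{N}$, where $\Theta\Psi=e^{-z}I_{N\times N}$, and both
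factors are inner.

Write $z=y+i\omega$, $y>0$. Since $\Theta^{-1}=e^{z}\Psi$, the singular
values $s_{1},\dots,s_{N}$ of $\Theta(z)$ lie in $[e^{-y},1]$. The harmonic
function $-\log|\det\Theta(z)|$ thus lies between $0$ and $Ny$. By the
Herglotz representation, it equals $cy$, for a constant $c\in[0,N]$.
Therefore, $\det\Theta(z)$ is a unimodular constant multiple of $e^{-cz}$.

\emph{Step 2: the count equals $N-c$.} Let $k_{z}(t)=e^{-\bar{z}t}$, $t>0$,
and let $\mathbf{e}_{n}$ be the $n$th coordinate vector of $\mathbb{C}^{N}$.
The function $k_{z}\mathbf{e}_{n}$ represents the evaluation at $z$ of the
$n$th coordinate of the Laplace transform. Its squared norm is $1/(2y)$, and
its projection onto $\mathcal{E}$ has squared norm
$|\Theta(z)^{\star}\mathbf{e}_{n}|^{2}/(2y)$. The orthogonal complement of
$\mathcal{E}$ is $H^{N}\ominus\cM$. Summing over $n$, and writing
$u_{z}=k_{z}1_{(0,1)}$, we obtain
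\[
\ip{(NI-L_{N})u_{z}}{u_{z}}=\frac{1}{2y}\sum_{n=1}^{N}(1-s_{n}^{2}).
\]
Let $y\downarrow0$. Then $u_{z}\to e_{\omega}$ in $H$. Moreover,
$1-s_{n}^{2}=-2\log s_{n}+O(y^{2})$, and $-\sum_{n}\log s_{n}=cy$. Hence,
$\ip{L_{N}e_{\omega}}{e_{\omega}}=N-c$.

\emph{Step 3: computation of $c$.} For
$f_{1},\dots,f_{N}\in L^{2}(\mathbb{R}_{+};\mathbb{C}^{N})$, let
$\det_{*}(f)$ be the determinant of the matrix with these columns, with
convolution as the product. It depends continuously on the columns, as an
element of the convolution algebra $L^{1}(\mathbb{R}_{+},e^{-t}dt)$. Let $c'$
be the largest number such that $\det_{*}(f)$ vanishes on $(0,c')$, whenever
all columns belong to $\mathcal{E}$. We compute $c'$ in two ways. Put
$\chi(t)=e^{-t}1_{\{t>0\}}$.

First, let the Laplace transform of $f_{n}$ be $\Theta$ times that of
$g_{n}\in L^{2}(\mathbb{R}_{+};\mathbb{C}^{N})$. By Step 1, $\det_{*}(f)$ is
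a unimodular multiple of $\det_{*}(g)(\cdot-c)$. Thus, $c'\geq c$, and the
choice $g_{n}=\chi\mathbf{e}_{n}$ shows that $c'=c$.

Second, up to sign, the nonzero $N\times N$ minors of $F$ are precisely the
nonzero $k\times k$ minors of $\mathbf{x}$, translated by $N-k$. (The minor
of order zero is the unit mass at the origin.) The least point of their
supports is
\[
\gamma=\min_{k}(d_{k}+N-k)=N-\tau_{N}.
\]
The Cauchy--Binet formula, (\ref{defE}) and continuity give $c'\geq\gamma$.
Now take $N$ columns of $F$ whose minor $D$ has $\gamma$ in its support, and
convolve each of them with $\chi$. The resulting columns belong to
$\mathcal{E}$, and their determinant is $D*\chi^{*N}$. Since
$(1+d/dt)^{N}(D*\chi^{*N})=D$ in the sense of distributions, $\gamma$ belongs
to the support of this determinant. Hence, $c=c'=\gamma=N-\tau_{N}$.
\end{proof}

\begin{corollary}
\label{corcons}
Under \textbf{Assumption A3},
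$\|\widetilde{R}_{h}^{N}-R_{h}\|_{\mathcal{N}(H)}\to0$ a.s., for every
$h\geq0$. This remains true when the design depends on $N$, with $p=o(N)$.
\end{corollary}

\begin{proof}
Since $L_{N}$ is real and symmetric, $\ip{L_{N}e_{\omega}}{e_{\omega}}$ is
the sum of the values of its quadratic form at $\cos\omega t$ and
$\sin\omega t$. Both values are therefore at most $p$. These functions have
dense linear span, so Lemma \ref{lemas} and Theorem \ref{thcrit} apply.
\end{proof}

\begin{corollary}
\label{corbessel}
Under \textbf{Assumption A3}, let $\rho=0$. Suppose that $R_{0}$ has kernel
$r(t-s)$, where $r$ is any continuous covariance function on $\mathbb{R}$.
Then
\[
E\|\widetilde{\be}\|^{2}=(N-\tau_{N})\,r(0).
\]
\end{corollary}

\begin{proof}
By Bochner's theorem, $R_{0}=\int\ip{\cdot}{e_{\omega}}e_{\omega}\,
\nu(d\omega)$, for a positive measure $\nu$ of mass $r(0)$. Thus,
$\tr(L_{N}R_{0})=\tau_{N}r(0)$, and (\ref{rss}) applies.
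\end{proof}

\subsection{A Hardy inequality}

Theorem \ref{thfreq} does not imply $L_{N}\leq pI$, and this inequality is
false. The next result shows that a large loss can only occur near the end of
the observation interval.

\begin{theorem}
\label{thhardy}
Under \textbf{Assumption A3}, for every $N\geq1$ and $u\in H$,
\begin{equation}
\ip{L_{N}u}{u}\leq\int_{0}^{1}\frac{\tau_{N}}{1-t}\,|u(t)|^{2}\,dt.
\label{hardy}
\end{equation}
Furthermore, for $0<\theta<1$,
\begin{equation}
\ip{L_{N}u}{u}\leq\int_{0}^{1}w_{\theta}(t)|u(t)|^{2}\,dt,\qquad
w_{\theta}(t):=\Big(\frac{\theta(1-t)}{p}+\frac{1-\theta}{N}\Big)^{-1}.
\label{hardy2}
\end{equation}
\end{theorem}

\begin{proof}
For $a\in\mathbb{R}$, let $T_{a}f=f(\cdot-a)1_{(0,1)}$, acting coordinatewise
on $H^{N}$. For $a\geq0$, $T_{a}$ commutes with the regressors, so
$T_{a}\cM\subset\cM$. Put $G_{mn}=P_{mn}u$, and define, for all real $a$,
\[
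\Phi(a):=\sum_{n=1}^{N}J_{n}^{\star}\bP T_{a}\bP J_{n}u
=\sum_{n,m=1}^{N}P_{nm}T_{a}G_{mn}\in H.
\]
This function is continuous, and vanishes for $|a|\geq1$. For $a\geq0$, we
have $\bP T_{a}\bP=T_{a}\bP$, and hence $\Phi(a)=T_{a}L_{N}u$. Therefore,
\begin{equation}
\int_{\mathbb{R}}\|\Phi(a)\|^{2}da\geq\int_{0}^{1}\|T_{a}L_{N}u\|^{2}da
=\int_{0}^{1}(1-t)|L_{N}u(t)|^{2}dt.
\label{low}
\end{equation}

For $f\in H$, write $\widehat{f}(\omega)=\int e^{-i\omega s}f(s)\,ds$. Then
$\int e^{i\omega a}T_{a}f\,da=\widehat{f}(\omega)e_{\omega}$, so that
\[
\int_{\mathbb{R}}e^{i\omega a}\Phi(a)\,da
=\sum_{n,m}\widehat{G}_{mn}(\omega)P_{nm}e_{\omega}.
\]
By the Cauchy--Schwarz inequality, (\ref{defL}) and Theorem \ref{thfreq}, the
squared norm of this element is at most
$\tau_{N}\sum_{n,m}|\widehat{G}_{mn}(\omega)|^{2}$. Plancherel's identity and
(\ref{low}) give
\begin{equation}
\int_{0}^{1}(1-t)|L_{N}u(t)|^{2}dt\leq\tau_{N}\sum_{n,m}\|G_{mn}\|^{2}
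=\tau_{N}\ip{L_{N}u}{u}.
\label{key}
\end{equation}

If $\tau_{N}=0$, then $L_{N}=0$, and there is nothing to prove. Otherwise,
(\ref{key}) says that $\int|L_{N}u|^{2}/w\leq\ip{L_{N}u}{u}$, for
$w(t)=\tau_{N}/(1-t)$. Since $\tau_{N}\leq p$, and
$\|L_{N}u\|^{2}\leq N\ip{L_{N}u}{u}$, the same holds for $w=w_{\theta}$. In
both cases,
\[
\ip{L_{N}u}{u}^{2}\leq\int_{0}^{1}\frac{|L_{N}u|^{2}}{w}\int_{0}^{1}w|u|^{2}
\leq\ip{L_{N}u}{u}\int_{0}^{1}w|u|^{2}.\qedhere
\]
\end{proof}

The following lemma shows that one regressor can fit $k$ responses separately
on the last $k$th part of the interval.

\begin{lemma}
\label{lemsteps}
Let $k\geq1$ and $\eta>0$, and let $u\in H$ be real and vanish on
$(0,1-1/k)$. There exist real functions
$y_{1},\dots,y_{k},b_{1},\dots,b_{k}\in H$ such that
\[
\|y_{n}*b_{m}-1_{\{n=m\}}u\|_{L^{2}(0,1)}\leq\eta,\qquad 1\leq n,m\leq k.
\]
\end{lemma}

\begin{proof}
Choose $v\in C_{c}^{\infty}(1-1/k,1)$, with $\|v-u\|\leq\eta$. For $W>1$, put
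\[
y_{n}=W^{n}1_{((n-1)/k,\,1)},\qquad
b_{m}=W^{-m}v'\big(\cdot+(m-1)/k\big).
\]
Each $b_{m}$ is supported in $(0,1)$. For $0<t<1$,
\[
(y_{n}*b_{m})(t)=W^{n-m}v\big(t-(n-m)/k\big).
\]
This function is zero if $n>m$, equals $v$ if $n=m$, and has norm at most
$\|v\|/W$ if $n<m$. It suffices to take $W$ large.
\end{proof}

\begin{remark}
Take $p=1$, $N=k$, $x_{n}^{1}=y_{n}$, and let $u$ be the indicator of
$(1-1/k,1-1/k+\epsilon)$. By Lemma \ref{lemsteps}, the left-hand side of
(\ref{hardy}) can be arbitrarily close to $k\|u\|^{2}$. The right-hand side
is at most $\|u\|^{2}/(1/k-\epsilon)$. Thus, the constant in (\ref{hardy}) is
optimal, even locally at each point $1-1/k$.
\end{remark}

\subsection{The largest loss}

The variance function of a covariance operator $R=\sum_{i}u_{i}\otimes u_{i}$
is $v_{R}(t)=\sum_{i}u_{i}(t)^{2}$. Define
\[
\mathcal{D}(N,p):=\sup\tr(L_{N}R),
\]
where the supremum runs over all designs satisfying \textbf{Assumption A3},
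and all covariance operators with $v_{R}\leq1$ almost everywhere. By
(\ref{rss}), this is the largest expected reduction of the sum of squares of
independent errors with variance at most one. For scalar regressors, the
corresponding supremum is $p$.

\begin{theorem}
\label{thworst}
For $N\geq p\geq1$, and $K=N/p$,
\[
p\log K\leq\mathcal{D}(N,p)\leq p\,\big[\log K+\log(2+\log K)+2\big].
\]
In particular, $\mathcal{D}(N,p)=(1+o(1))\,p\log(N/p)$, as $N/p\to\infty$.
\end{theorem}

\begin{proof}
Apply (\ref{hardy2}) to each $u_{i}$, and sum over $i$. With
$s=\theta/(1-\theta)$,
\[
\tr(L_{N}R)\leq\int_{0}^{1}w_{\theta}(t)\,dt=p\,(1+1/s)\log(1+sK).
\]
Take $s=1+\log K$. Then $\log(1+sK)\leq\log K+\log(1+s)\leq2s$, which gives
the upper bound.

For the lower bound, the designs of Lemma \ref{lemsteps} are superposed in
separate frequency bands. First let $p=1$ and $N=q$. Put
$I_{k}=(1-1/k,1-1/(k+1))$ for $k<q$, and $I_{q}=(1-1/q,1)$. These intervals
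are disjoint, and
\[
\sum_{k=1}^{q}k|I_{k}|=\sum_{k=1}^{q}\frac1k\geq\log(q+1).
\]
Fix $\eta>0$. For each $k\leq q$, let $y_{n}^{k},b_{m}^{k}$, $n,m\leq k$, be
given by Lemma \ref{lemsteps}, with $u=1_{I_{k}}$. Set $y_{n}^{k}=0$ for
$n>k$. For $\Omega>0$, consider the real causal kernels
\[
x_{n}(t)=2\sum_{l=1}^{q}y_{n}^{l}(t)\cos(l\Omega t),\qquad n=1,\dots,q.
\]
For $m\leq k$, and $\beta=b_{m}^{k}e_{k\Omega}$,
\[
(x_{n}*\beta)(t)=\sum_{l=1}^{q}\sum_{\pm}e^{\pm il\Omega t}
\int_{0}^{1}y_{n}^{l}(t-s)b_{m}^{k}(s)e^{i(k\mp l)\Omega s}\,ds.
\]
The term with $l=k$ and the upper sign is
$e_{k\Omega}\,(y_{n}^{k}*b_{m}^{k})$. Every other term is bounded by
$\|y_{n}^{l}\|\|b_{m}^{k}\|$, and tends to zero pointwise as
$\Omega\to\infty$, by the Riemann--Lebesgue lemma. Hence, it tends to zero in
$H$. For $f_{k}=1_{I_{k}}e_{k\Omega}$, we obtain
$\dist^{2}(J_{m}f_{k},\mathcal{M}_{q})\leq q\eta^{2}+o(1)$, $m\leq k$. By
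(\ref{defL}),
\[
\ip{L_{q}f_{k}}{f_{k}}\geq k\,(|I_{k}|-q\eta^{2})-o(1).
\]
Let $R$ be the covariance operator with kernel
$\sum_{k}1_{I_{k}}(t)1_{I_{k}}(s)\cos(k\Omega(t-s))$. Then $v_{R}=1$, and
$\tr(L_{q}R)=\sum_{k}\ip{L_{q}f_{k}}{f_{k}}$. Letting $\Omega\to\infty$, and
then $\eta\to0$, gives $\mathcal{D}(q,1)\geq\log(q+1)$.

In general, take $q=\lfloor K\rfloor$, and choose $p$ disjoint groups of $q$
observations. Let the $j$th regressor follow the above design on the $j$th
group, and vanish elsewhere. The resulting operator is $p$ times the one just
considered. Thus, $\mathcal{D}(N,p)\geq p\log(q+1)\geq p\log K$.
\end{proof}

\begin{remark}
The logarithm requires errors that are irregular at $t=1$. Let $\zeta$ be a
centered random curve with covariance operator $R$, and let $Z$ be any real
random variable. Apply Theorem \ref{thfreq} to the constant function $Z$, and
(\ref{hardy}) to $\zeta-Z$. This gives
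\[
\tr(L_{N}R)=E\ip{L_{N}\zeta}{\zeta}
\leq2p\Big(EZ^{2}+\int_{0}^{1}\frac{E(\zeta(t)-Z)^{2}}{1-t}\,dt\Big).
\]
For Brownian motion, the choice $Z=\zeta(1)$ bounds the loss by $4p$, for
every $N$ and every causal convolution design.
\end{remark}

\section{Regressors that exhaust the degrees of freedom}
\label{secfail}

The lag windows for which residual correlation analysis is always valid can
now be characterized.

\begin{theorem}
\label{thwindow}
Let $a,b\in[0,1]$, and consider the convolution designs (\ref{conv}) whose
kernels are supported in $[-a,b]$.
\begin{itemize}
\item[(i)] If $ab=0$, then, for every such design and every $h\geq0$,
$\|\widetilde{R}_{h}^{N}-R_{h}\|_{\mathcal{N}(H)}\to0$ a.s.
\item[(ii)] If $ab>0$, there is such a design, with $p=1$, $C^{\infty}$
kernels, and injective positive self-adjoint regressors, for which
$\|\widetilde{R}_{h}^{N}\|_{\mathcal{N}(H)}\to0$ a.s., for every $h\geq0$ and
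every error process satisfying \textbf{Assumption A1}.
\end{itemize}
\end{theorem}

\begin{proof}
For $a=0$, (i) is Corollary \ref{corcons}. The case $b=0$ follows by the
reflection $t\mapsto1-t$.

For (ii), choose a nonzero real even $\psi\in C_{c}^{\infty}(\mathbb{R})$,
such that $\varphi=\psi*\psi$ is supported in $[-a,b]$. Then
$\widehat{\varphi}=\widehat{\psi}^{\,2}>0$ almost everywhere. Let
$r_{n}=4n^{2}$, and take as kernels the derivatives
$x_{n}=\varphi^{(r_{n})}$. Since
$\widehat{x}_{n}(\omega)=\omega^{r_{n}}\widehat{\varphi}(\omega)$, the
regressors are injective, positive and self-adjoint. They act by
$X_{n}(\beta)=(\varphi*\beta)^{(r_{n})}$ on $(0,1)$.

The restrictions to $[0,1]$ of the functions $\varphi*\beta$, $\beta\in H$,
are dense in $C^{r}[0,1]$, for every $r$. Indeed, let a continuous real
functional $\ell$ on $C^{r}[0,1]$ annihilate them. Regard $\ell$ as a
compactly supported distribution on $\mathbb{R}$. Then
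$\int_{0}^{1}\beta\,(\varphi*\ell)=0$ for all $\beta$, so the smooth function
$\varphi*\ell$ vanishes on $[0,1]$. Consequently,
\[
0=\ell(\varphi*\ell)=\frac{1}{2\pi}\int_{\mathbb{R}}
\widehat{\varphi}(\omega)|\widehat{\ell}(\omega)|^{2}d\omega,
\]
and $\ell=0$. It follows that
$(g^{(r_{1})},\dots,g^{(r_{N})})^{T}\in\cM$, for every polynomial $g$.

Let $Vf(t)=\int_{0}^{t}f(s)\,ds$, so that
$\|V^{k}\|_{\mathcal{L}(H)}\leq1/k!$. Fix a polynomial $u$. Take $m\geq2$
such that $r_{m+1}-r_{m}$ exceeds its degree, and put $g=V^{r_{m}}u$. Then
$g^{(r_{n})}$ is zero for $n>m$, equals $u$ for $n=m$, and equals
$V^{r_{m}-r_{n}}u$ for $n<m$. Hence, for all $N\geq m$,
\[
\|(I-\bP)J_{m}u\|^{2}\leq\|u\|^{2}\sum_{k\geq r_{m}-r_{m-1}}(k!)^{-2}.
\]
The right-hand side tends to zero as $m\to\infty$. Averaging over $m\leq N$
gives $\ip{L_{N}u}{u}/N\to\|u\|^{2}$. The last assertion of Theorem
\ref{thcrit} completes the proof.
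\end{proof}

The norms of the regressors in this proof grow with $n$. In the next two
examples, the kernels are uniformly bounded, and the failure is complete at
every sample size. The first design is a convolution design that is not
causal. The second is causal, but is not a convolution design.

\begin{proposition}
\label{propzero}
Let $p=1$. In each of the following cases, $L_{N}=NI$ and
$\widetilde{\be}=0$, for every $N$:
\begin{itemize}
\item[(i)] $X_{n}(\beta)(t)=\int_{0}^{1}e^{-\alpha_{n}(t-s)^{2}}\beta(s)\,ds$,
where the numbers $\alpha_{n}>0$ are distinct.
\item[(ii)] $X_{n}(\beta)(t)=\int_{0}^{t}1_{E_{n}}(s)\beta(s)\,ds$, where the
measurable sets $E_{n}$ are disjoint, and each of them meets every
subinterval of $(0,1)$ in positive measure.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to prove that $\sum_{n\leq N}X_{n}^{\star}f_{n}=0$ forces
$f_{1}=\dots=f_{N}=0$.

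In case (i), the function $\sum_{n}e^{-\alpha_{n}(\cdot)^{2}}*f_{n}$ is
entire and vanishes on $(0,1)$. Thus, it vanishes on $\mathbb{R}$, and
\[
\sum_{n\leq N}\alpha_{n}^{-1/2}e^{-\omega^{2}/(4\alpha_{n})}
\widehat{f}_{n}(\omega)=0,\qquad\omega\in\mathbb{R}.
\]
Suppose that some $f_{n}$ is nonzero. Among these indices, let $m$ have the
largest $\alpha_{m}$. The functions $\widehat{f}_{n}$ are bounded, so
$|\widehat{f}_{m}(\omega)|\leq Ce^{-c\omega^{2}}$, for some $c>0$. Then
$f_{m}$ agrees almost everywhere on $\mathbb{R}$ with an entire function.
Since it has compact support, it is zero, a contradiction.

In case (ii), $\sum_{n}1_{E_{n}}(s)\int_{s}^{1}f_{n}(t)\,dt=0$ almost
everywhere. The continuous function $s\mapsto\int_{s}^{1}f_{n}(t)\,dt$ thus
vanishes on a dense set, and $f_{n}=0$.
\end{proof}

\section{Practical implementation}
\label{secpract}

Let $\pi_{k}$ be the projection onto the first $k$ eigenvectors of
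$\widetilde{R}_{0}^{N}$. The componentwise estimator of Bosq (2000), computed
from the residuals, is
\[
\widetilde{\rho}_{k}=\pi_{k}\widetilde{R}_{1}^{N}
[\widetilde{R}_{0}^{N}]^{-1}\pi_{k},
\]
where the inverse is taken on the range of $\pi_{k}$. The effect of replacing
errors by residuals is now bounded, uniformly over causal convolution
designs.

\medskip
\noindent\textbf{Assumption A4.} The variance function of $R_{\delta}$ is
bounded, and $\rho$ maps $H$ boundedly into $L^{\infty}(0,1)$.

\medskip
The second condition holds when $\rho$ has a bounded kernel. It implies that
$\rho$ is a Hilbert--Schmidt operator.

\begin{proposition}
\label{proprho}
Under \textbf{Assumptions A3--A4}, there is a constant $C$, depending only on
$\rho$ and $R_{\delta}$, such that, for $N\geq p$, $h\geq0$, and bounded
functions $u$ and $v$,
\begin{align}
E\|\bP\be\|^{2}&\leq Cp\log(eN/p),\label{r1}\\
E\big|\ip{(\widetilde{R}_{h}^{N}-\widehat{R}_{h}^{N})u}{v}\big|
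&\leq C\|u\|_{\infty}\|v\|_{\infty}\frac{p\log(eN/p)}{N}.\label{r2}
\end{align}
Suppose, in addition, that $p$ is fixed, $R_{0}$ is injective, and
$\|\delta_{0}\|$ is bounded. If
\begin{equation}
k_{N}\to\infty,\qquad\frac{N\lambda_{k_{N}}^{2}}{\log N}\to\infty,
\label{trunc}
\end{equation}
then $\|\widetilde{\rho}_{k_{N}}-\rho\|_{\mathcal{L}(H)}\to0$ a.s.
\end{proposition}

\begin{proof}
Theorem \ref{thworst} gives $\mathcal{D}(N,p)\leq3p\log(eN/p)$. For each $k$,
the variables $\rho^{k}(\delta_{n-k})$, $n\leq N$, are independent. Their
variance function is bounded by a constant for $k=0$, and by a constant times
$\|\rho^{k-1}\|_{\mathcal{L}(H)}^{2}$ for $k\geq1$. Equation (\ref{white})
and Minkowski's inequality yield (\ref{r1}).

Put $\mathbf{f}=\bP\be$. Then
$N\ip{(\widetilde{R}_{h}^{N}-\widehat{R}_{h}^{N})u}{v}$ equals
\[
\sum_{n\leq N-h}\Big[\ip{f_{n}}{u}\ip{f_{n+h}}{v}
-\ip{f_{n}}{u}\ip{\varepsilon_{n+h}}{v}
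-\ip{\varepsilon_{n}}{u}\ip{f_{n+h}}{v}\Big].
\]
The first sum is bounded by $\|u\|\|v\|\|\mathbf{f}\|^{2}$. The second is
$\ip{\mathbf{f}}{\bP\bz}$, where
$\zeta_{n}=1_{\{n\leq N-h\}}\ip{\varepsilon_{n+h}}{v}u$. Expanding
$\varepsilon_{n+h}$ in the innovations, and applying (\ref{white}) to each
term, gives
\[
E\|\bP\bz\|^{2}\leq\kappa^{2}\|v\|^{2}\tr(R_{\delta})\ip{L_{N}u}{u}
\leq\kappa^{2}\|v\|^{2}\tr(R_{\delta})\|u\|_{\infty}^{2}\mathcal{D}(N,p).
\]
The third sum is treated in the same way. The Cauchy--Schwarz inequality and
(\ref{r1}) then give (\ref{r2}).

For the last assertion, let
$\Delta_{N}=\max_{h=0,1}\|\widetilde{R}_{h}^{N}-R_{h}\|_{\mathcal{L}(H)}$.
The vector $\be$ is the image of the bounded independent variables
$\varepsilon_{0},\delta_{1},\dots,\delta_{N}$ under an operator of norm at
most $\kappa$. By (\ref{r1}), Lemma \ref{lemconc} and the Borel--Cantelli
lemma, $\|\bP\be\|=O(\sqrt{\log N})$ a.s. Changing one of these variables
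changes $\widehat{R}_{h}^{N}$ by $O(1/N)$ in norm. Under finite fourth
moments, $E\|\widehat{R}_{h}^{N}-R_{h}\|_{\mathcal{L}(H)}=O(N^{-1/2})$,
$h=0,1$ (see Bosq, 2000, Chapter 4; H\"ormann and Kidzi\'nski, 2015, Lemma
1). Hence, (\ref{blm}) and (\ref{basic}) give
$\Delta_{N}=O(\sqrt{\log N/N})$ a.s. By (\ref{trunc}),
$\Delta_{N}/\lambda_{k_{N}}\to0$ a.s.

Write $k=k_{N}$. The eigenvalues of $\widetilde{R}_{0}^{N}$ and $R_{0}$
differ by at most $\Delta_{N}$, and $R_{1}=\rho R_{0}$. Thus, a.s., for large
$N$,
\[
\|\widetilde{\rho}_{k}-\pi_{k}\rho\pi_{k}\|_{\mathcal{L}(H)}
=\big\|\pi_{k}(\widetilde{R}_{1}^{N}-\rho\widetilde{R}_{0}^{N})
[\widetilde{R}_{0}^{N}]^{-1}\pi_{k}\big\|_{\mathcal{L}(H)}
\leq\frac{(1+\|\rho\|_{\mathcal{L}(H)})\Delta_{N}}{\lambda_{k}-\Delta_{N}}
\to0.
\]
Also, $\|(I-\pi_{k})R_{0}\|_{\mathcal{L}(H)}\leq\lambda_{k+1}+2\Delta_{N}
\to0$. Since $R_{0}$ has dense range, $\pi_{k}\to I$ strongly. Since $\rho$
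is compact, $\pi_{k}\rho\pi_{k}\to\rho$ in norm.
\end{proof}

\begin{remark}
By (\ref{r2}), the empirical autocovariances of residual scores and of error
scores, along bounded functions, differ by $o_{P}(N^{-1/2})$ whenever
$p\log N=o(\sqrt{N})$. They therefore obey the same central limit theorems.
Condition (\ref{trunc}) is weaker than the truncation condition in Remark 4
of Ruiz-Medina, Miranda and Espejo (2018), as it does not involve the gaps
between eigenvalues. The idea of avoiding these gaps appears, for prediction
from a directly observed process, in H\"ormann and Kidzi\'nski (2015).
\end{remark}

\section{Final comments}
\label{secfinal}

The rule that each regressor costs at most one degree of freedom does not
extend to general kernels, since one regressor may cost all $N$. For causal
convolutions, the rule holds at each frequency. It fails, by at most a
logarithmic factor, for errors of bounded variance. In that class, the error
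dynamics can be recovered from the residuals, even when the regression
parameters are not identifiable.

The results concern the ordinary least squares step, without regularization.
The efficiency of the subsequent plug-in generalized least squares estimator
has not been addressed. The examples of Section \ref{secfail} do not exclude
the estimation of $R_{0}$ from a penalized or truncated fit, whose residuals
depend on the unknown parameters. Finally, Theorem \ref{thworst} determines
the leading term of $\mathcal{D}(N,p)$. We do not know whether the iterated
logarithm in its upper bound can be removed.

\end{document}
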